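# Sharp Convergence Conditions for the Proximal Point Algorithm under Generalized Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the proximal point algorithm in a Hilbert space near a possibly nonisolated zero of a mapping $F$. Suppose that $F$ is metrically subregular with constant $\rho$ and that $\lambda F$ is locally maximal submonotone with violation $\tau$. We prove, without a range condition, that the localized algorithm with step size $\lambda$ is well defined and linearly convergent if
$$\lambda/\rho>\min\Big\{\sqrt{2\tau},\ \tfrac12\big(1+\sqrt{1+4\tau}\big)\Big\}.$$
For every $\tau>0$, planar examples show that neither this condition nor our one-step contraction factor can be improved. The factor is also the worst-case asymptotic rate over Hilbert spaces. These statements follow from results for semimonotone mappings, which also determine exactly the constants for which some step size guarantees local convergence.

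**Keywords:** proximal point algorithm • metric subregularity • submonotone • semimonotone • optimal linear rate

## 1. Introduction

The *proximal point algorithm* (Martinet [15], Rockafellar [19]) seeks a zero of a set-valued mapping by iterating its resolvent. For a maximal monotone mapping, the iterates exist by the theorem of Minty [16], and *metric subregularity* yields a linear rate (Leventhal [12]). Tight rates for monotone mappings whose inverse is Lipschitz continuous at zero were found by Tao and Yuan [20] and Gu and Yang [10].

One approach to nonmonotone problems assumes that the inverse is *hypomonotone*, with some violation $\nu$; see Combettes and Pennanen [5], Iusem et al. [11], and Pennanen [18]. The unrelaxed algorithm is then run with step sizes greater than $2\nu$. Evens et al. [7] extended this theory to weak Minty solutions and studied the two-parameter class of *semimonotone* mappings, whose symmetric case is due to Gárciga Otero and Iusem [9]. A second approach, taken by Aragón Artacho et al. [2], replaces monotonicity by metric regularity or strong metric subregularity.

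Luke and Tam [13, theorem 2], building on Luke et al. [14], combined ordinary subregularity with *submonotonicity*. In the notation of the abstract, they proved local linear convergence in a Euclidean space under a range condition and the inequality $\tau(1+\rho/\lambda)^2<1/2$, which forces $\tau<1/2$. The strongest later result known to us is due to Alcantara [1, proposition 3.4]. It holds in Hilbert spaces, allows relaxation, and requires semimonotonicity only relative to the zeros, but it assumes that the steps exist. For the unrelaxed algorithm in the submonotone case, its condition reads $\lambda/\rho>\sqrt{2\tau}$.

Our purpose is to find the best possible form of the theorem of Luke and Tam. We first show that the range condition follows from local maximality (Theorem 1). We then prove a convergence theorem for semimonotone mappings and variable step sizes (Theorem 2). In the submonotone case, it weakens Alcantara's condition for every $\tau>2$, and it lowers his contraction factor for every $\tau>0$ once $\rho/\lambda$ is below an explicit value. For suitable constants, it also covers step sizes below $2\nu$, as well as large step sizes to which [1, proposition 3.4] does not apply. Theorem 3 gives further gains for regular zero sets.

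The estimates behind Theorem 2 are short and have much in common with those of [1]; Remark 1 gives the precise relation. Most of the work lies in Theorem 4, which shows that they cannot be improved in the submonotone case. In the new parameter range, Theorem 3 rules out linear extremal mappings, and we construct nonlinear ones.

Section 2 fixes notation. Section 3 treats extensions of semimonotone mappings and the existence of proximal steps. Section 4 contains the convergence results and the matching examples.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $\mathbb B_R(x)$ is a closed ball, and $t_+:=\max\{t,0\}$. For $F:\mathcal H\rightrightarrows\mathcal H$ and $\lambda>0$, put $J_{\lambda F}:=(\mathrm{Id}+\lambda F)^{-1}$. A *proximal sequence* with step sizes $\lambda_n>0$ is a sequence satisfying $x^{n+1}\in J_{\lambda_nF}(x^n)$ for all $n$.

**Definition 1** (Metric Subregularity)**.** The mapping $F$ is *metrically subregular* for zero on $\mathcal N$ relative to $D$ with constant $\rho>0$ if
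$$\operatorname{dist}(u,F^{-1}(0)\cap D)\le\rho\|w\|\qquad\forall u\in\mathcal N\cap D,\ \forall w\in F(u).\tag{1}$$

We use the following theorem of the alternative.

**Proposition 1** (Fan et al. [8])**.** *Let $f_1,\dots,f_m$ be real-valued concave functions on a nonempty convex set $K$. If there is no point of $K$ at which they are all positive, then some convex combination of them is nonpositive on all of $K$.*

Fix $\sigma,\nu\ge0$ with $4\sigma\nu<1$, and define a quadratic form on $\mathcal H\times\mathcal H$ by
$$q(u,w):=\langle u,w\rangle+\sigma\|u\|^2+\nu\|w\|^2.$$
Set
$$\Delta:=\sqrt{1-4\sigma\nu},\qquad\lambda_-:=\frac{2\nu}{1+\Delta},\qquad\lambda_+:=\frac{1+\Delta}{2\sigma},$$
where $\lambda_+$ and $1/(2\sigma)$ mean $+\infty$ if $\sigma=0$. Then $\sigma\lambda_-^2-\lambda_-+\nu=0$ and $1-2\sigma\lambda_-=\Delta$. We call $\lambda$ *admissible* if $\lambda_-<\lambda<\lambda_+$, or equivalently, if $\sigma\lambda^2-\lambda+\nu<0$. For such $\lambda$, let
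$$\ell(\lambda):=\min\{\lambda-\lambda_-,\ \lambda_+-\lambda\}\in(0,\lambda].$$

**Lemma 1.** *If $\lambda$ is admissible and $q(u,w)\ge0$, then*
$$\ell(\lambda)\|w\|\le\|u+\lambda w\|\tag{2}$$
*and*
$$(1-2\sigma\lambda)\|u\|^2+\lambda(\lambda-2\nu)\|w\|^2\le\|u+\lambda w\|^2.\tag{3}$$

**Proof.** The right side of (3) exceeds the left side by $2\lambda q(u,w)$. If $\sigma=0$, then (2) follows from $\langle u+\lambda w,w\rangle\ge(\lambda-\nu)\|w\|^2$. If $\sigma>0$, we use the identity
$$4\sigma q(u,w)=\|2\sigma u+w\|^2-\Delta^2\|w\|^2.\tag{4}$$
Together with the triangle inequality, it gives
$$2\sigma\|u+\lambda w\|\ge(\Delta-|1-2\sigma\lambda|)\|w\|=2\sigma\ell(\lambda)\|w\|.\qquad\square$$

## 3. Semimonotone Mappings

The next definition is a local version of what Evens et al. [7] call $(-\sigma,-\nu)$-semimonotonicity.

**Definition 2** (Semimonotone Mappings)**.** A set $\Gamma\subset\mathcal H\times\mathcal H$ is *semimonotone*, with violations $(\sigma,\nu)$, if $q(z-z')\ge0$ for all $z,z'\in\Gamma$. A mapping $F$ is *semimonotone on $U$ in $W$* if $\operatorname{gph}F\cap(U\times W)$ is semimonotone. It is *maximal* semimonotone on $U$ in $W$ if, in addition, this set has no proper semimonotone enlargement within $U\times W$. We omit $U$ and $W$ when both equal $\mathcal H$.

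Let $\lambda$ be admissible. By (2), two points of a semimonotone set that have the same value of $u+\lambda w$ coincide. Consequently,
$$F\text{ semimonotone and }\operatorname{ran}(\mathrm{Id}+\lambda F)=\mathcal H\quad\Longrightarrow\quad F\text{ maximal semimonotone}.\tag{5}$$

The following result extends a semimonotone set while keeping it inside a prescribed convex set. We use it both to produce proximal steps and to construct mappings with a given subregularity constant. The averaging argument is classical (Debrunner and Flor [6], Minty [17]); see Ciosmak [4] for related constrained extensions of Lipschitz and monotone maps.

**Proposition 2** (Constrained Extension)**.** *Let $\lambda$ be admissible, and let $C\subset\mathcal H\times\mathcal H$ be a closed convex set such that*
$$(\forall z\in C)(\forall x\in\mathcal H)(\exists z'=(u',w')\in C):\quad u'+\lambda w'=x\ \text{ and }\ q(z'-z)\ge0.\tag{6}$$
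*For every nonempty semimonotone set $\Gamma\subset C$, there is a maximal semimonotone mapping $G$ with $\Gamma\subset\operatorname{gph}G\subset C$ and $\operatorname{ran}(\mathrm{Id}+\lambda G)=\mathcal H$.*

**Proof.** By Zorn's lemma, we may assume that $\Gamma$ is maximal among the semimonotone subsets of $C$. Fix $x\in\mathcal H$. The set $K:=\{w:(x-\lambda w,w)\in C\}$ is closed and convex, and it is nonempty by (6). For $z\in\Gamma$, define
$$f_z(w):=q\big((x-\lambda w,w)-z\big).$$
This is the sum of a continuous affine function and $(\sigma\lambda^2-\lambda+\nu)\|w\|^2$. Hence, $f_z$ is concave and tends to $-\infty$ as $\|w\|\to\infty$, and $K_z:=\{w\in K:f_z(w)\ge0\}$ is weakly compact.

Suppose that $K_{z_1}\cap\dots\cap K_{z_m}=\emptyset$. The function $\min_if_{z_i}$ attains its maximum on $K$, and this maximum is some $-\varepsilon<0$. Proposition 1, applied to the functions $f_{z_i}+\varepsilon$, gives convex weights $\mu_i$ with $\sum_i\mu_if_{z_i}\le-\varepsilon$ on $K$. Apply (6) to $\bar z:=\sum_i\mu_iz_i\in C$ to obtain $z'=(u',w')$. Then $w'\in K$ and, because $q$ is a quadratic form,
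$$\sum_i\mu_if_{z_i}(w')=q(z'-\bar z)+\frac12\sum_{i,j}\mu_i\mu_j\,q(z_i-z_j)\ge0.$$
This is a contradiction.

By weak compactness, the sets $K_z$ therefore have a common point $w$. The maximality of $\Gamma$ gives $(x-\lambda w,w)\in\Gamma$. Because $x$ was arbitrary, (5) shows that the mapping with graph $\Gamma$ has the required properties. □

Global surjectivity theorems for maximal semimonotone operators appear in [9], and Brito et al. [3] obtain surjectivity from pointwise inequalities together with topological assumptions. We need the following local statement.

**Theorem 1** (Existence of Proximal Steps)**.** *Let $F$ be maximal semimonotone on $U$ in $W$. Suppose that $0\in F(\bar x)$, $\mathbb B_R(\bar x)\subset U$, and $\mathbb B_R(0)\subset W$. Let $\lambda$ be admissible, and write $\ell=\ell(\lambda)$. If*
$$\|x-\bar x\|\le R\min\{\ell,\ \ell/(\ell+\lambda)\},$$
*then exactly one pair $(u,w)\in\operatorname{gph}F\cap(U\times W)$ satisfies $u+\lambda w=x$. Moreover, $u\in\mathbb B_R(\bar x)$.*

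**Proof.** The set $C=\mathcal H\times\mathcal H$ satisfies (6): for $z=(u,w)$, take $z'=(x-\lambda w,w)$. Extend $\Gamma:=\operatorname{gph}F\cap(U\times W)$ by Proposition 2, and write $x=u+\lambda w$ with $(u,w)\in\operatorname{gph}G$. Applying (2) to $(u-\bar x,w)$ gives
$$\|w\|\le\|x-\bar x\|/\ell\le R,\qquad\|u-\bar x\|\le(1+\lambda/\ell)\|x-\bar x\|\le R.$$
Thus, $\Gamma\cup\{(u,w)\}$ is a semimonotone subset of $U\times W$, and maximality yields $(u,w)\in\Gamma$. Uniqueness follows from (2). □

### 3.1. Relation to Submonotonicity

In the terminology of [13, definition 2], $\lambda F$ is *submonotone* on $U$ in $W$ with violation $\tau\ge0$ if
$$\langle u-u',v-v'\rangle\ge-\tau\|(u+v)-(u'+v')\|^2$$
for all $(u,v),(u',v')\in\operatorname{gph}(\lambda F)\cap(U\times W)$. Expanding the square shows that $\lambda F$ is (maximal) submonotone in this sense exactly when $F$ is (maximal) semimonotone on $U$ in $W/\lambda$ with
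$$\sigma=\frac{\tau}{(1+2\tau)\lambda},\qquad\nu=\frac{\tau\lambda}{1+2\tau}.\tag{7}$$
Put $b_\tau:=(1+\sqrt{1+4\tau})/2$. For the constants (7), we have
$$\Delta=\frac{\sqrt{1+4\tau}}{1+2\tau},\qquad\lambda_-=\frac{b_\tau-1}{b_\tau}\lambda<\lambda<\frac1{2\sigma},\qquad\ell(\lambda)=\frac\lambda{b_\tau}.\tag{8}$$
In particular, $\lambda$ is admissible for every $\tau\ge0$. By Theorem 1, the range inclusion in [13, assumption 2(d, ii)] is a consequence of [13, assumption 2(d, i)].

## 4. The Proximal Point Algorithm

Our hypotheses are modeled on [13, assumption 2], with the range condition removed.

**Assumption 1** (Regularity Assumptions)**.** *Let $F:\mathcal H\rightrightarrows\mathcal H$, let $D\subset\mathcal H$, and let $\Lambda$ be a nonempty compact set of admissible step sizes.*

a. (*Existence*) *The set $S:=F^{-1}(0)\cap D$ is closed and contains $\bar x$.*

b. (*Invariance*) *For all $x\in D$ and $\lambda\in\Lambda$, the possibly empty set $J_{\lambda F}(x)$ is contained in $D$.*

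c. (*Stability*) *Inequality (1) holds on a neighborhood $\mathcal N$ of $\bar x$.*

d. (*Maximal semimonotonicity*) *The mapping $F$ is maximal semimonotone on a neighborhood $U$ of $\bar x$ in a neighborhood $W$ of zero.*

We write $d(x):=\operatorname{dist}(x,S)$. Define the interval $I:=(\lambda_*,\lambda_+-\rho)$, where
$$\lambda_*:=\begin{cases}\rho+\lambda_-&\text{if }\rho<\lambda_-,\\ 2(\nu+\sigma\rho^2)&\text{if }\rho\ge\lambda_-.\end{cases}$$
Every element of $I$ is admissible. For $\sigma>0$, direct calculation gives
$$\lambda_*<\frac1{2\sigma}\iff2\sigma\rho<\Delta\iff\frac1{2\sigma}<\lambda_+-\rho.\tag{9}$$
Thus, $I$ is nonempty if and only if $4\sigma(\nu+\sigma\rho^2)<1$. For $\lambda\in I$, set
$$\kappa(\lambda):=\begin{cases}\dfrac{\rho}{\sqrt{\rho^2+\lambda^2-2\lambda(\nu+\sigma\rho^2)}}&\text{if }\rho\ge\lambda_-\text{ and }2\sigma\lambda\le1,\\[3mm] \dfrac{\rho}{\ell(\lambda)}&\text{otherwise}.\end{cases}\tag{10}$$
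By the definition of $I$, we have $\kappa(\lambda)<1$. Both expressions equal $2\sigma\rho/\Delta$ at $\lambda=1/(2\sigma)$, so $\kappa$ is continuous on $I$.

**Theorem 2** (Local Convergence)**.** *Let Assumption 1 hold with $\Lambda\subset I$, and put*
$$\bar\kappa:=\max_{\lambda\in\Lambda}\kappa(\lambda)<1,\qquad\beta:=\max_{\lambda\in\Lambda}\lambda/\ell(\lambda).$$
*There are arbitrarily small neighborhoods $V$ of $\bar x$ such that $J_{\lambda F}(x)\cap V$ is a singleton for all $x\in V\cap D$ and $\lambda\in\Lambda$, and the following holds. For any $x^0\in V\cap D$ and any $\lambda_n\in\Lambda$, the sequence defined by $x^{n+1}\in J_{\lambda_nF}(x^n)\cap V$ converges strongly to a point $\widehat x\in S\cap V$, with*
$$d(x^{n+1})\le\kappa(\lambda_n)\,d(x^n),\qquad\|x^n-\widehat x\|\le\frac{\beta\,d(x^0)}{1-\bar\kappa}\,\bar\kappa^{\,n}.\tag{11}$$
*If $U=W=\mathcal N=\mathcal H$, one may take $V=\mathcal H$.*

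**Proof.** Choose $R>0$ with $\mathbb B_R(\bar x)\subset U\cap\mathcal N$ and $\mathbb B_R(0)\subset W$. Let $\delta>0$ satisfy $(1+\beta)\delta\le R$ and $2\delta\le R\min_\Lambda\ell$. With $c:=\beta/(1-\bar\kappa)$, define
$$\varphi(x):=\|x-\bar x\|+c\,d(x),\qquad V:=\{x:\varphi(x)\le\delta\}.$$
The set $V$ is closed, and $\mathbb B_{\delta/(1+c)}(\bar x)\subset V\subset\mathbb B_\delta(\bar x)$.

Let $x\in V\cap D$ and $\lambda\in\Lambda$, and let $(u,w)$ be the pair given by Theorem 1. Then $u\in\mathcal N\cap D$, so
$$d(u)\le\rho\|w\|.\tag{12}$$
Points outside $\mathbb B_{2\delta}(\bar x)$ are farther from $x$ than $\bar x$ is. Hence, $d(x)$ is the infimum of $\|x-p\|$ over $p\in S\cap\mathbb B_{2\delta}(\bar x)$. Because $\beta\ge1$, these points $p$ lie in $U$, and so $q(u-p,w)\ge0$. Applying (2) and taking the infimum yields
$$\ell(\lambda)\|w\|\le d(x),\qquad\|x-u\|\le\beta\,d(x).\tag{13}$$

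By (12) and (13), $d(u)\le\rho\,d(x)/\ell(\lambda)$. In the first case of (10), both coefficients in (3) are nonnegative. Using $\|u-p\|\ge d(u)$ and (12), we then obtain
$$\Big(1-2\sigma\lambda+\frac{\lambda(\lambda-2\nu)}{\rho^2}\Big)d(u)^2\le d(x)^2.$$
In either case,
$$d(u)\le\kappa(\lambda)\,d(x).\tag{14}$$

It follows that $\varphi(u)\le\|x-\bar x\|+(\beta+c\bar\kappa)d(x)=\varphi(x)$, so $u\in V\cap D$. If also $u'\in J_{\lambda F}(x)\cap V$, then $u'\in U$ and $\|x-u'\|/\lambda\le2\delta/\lambda\le R$. The uniqueness in Theorem 1 gives $u'=u$.

The sequence is therefore well defined, and (13) and (14) imply
$$\sum_{k\ge n}\|x^{k+1}-x^k\|\le\frac{\beta\,d(x^0)}{1-\bar\kappa}\,\bar\kappa^{\,n}.$$
It is thus a Cauchy sequence. Its limit satisfies (11) and belongs to the closed sets $S$ and $V$. Under the global hypotheses, $R$ and $\delta$ may be arbitrarily large, which proves the last assertion. □

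**Corollary 1** (Submonotone Mappings)**.** *Let $\lambda F$ be maximal submonotone with violation $\tau\ge0$ on a neighborhood of $\bar x$ in a neighborhood of zero. Let Assumption 1(a)–(c) hold with $\Lambda=\{\lambda\}$.*

a. *If $\lambda/\rho>\min\{\sqrt{2\tau},b_\tau\}$, then the conclusions of Theorem 2 hold for the step size $\lambda$, with $\beta=b_\tau$ and*
$$\bar\kappa=\min\left\{\frac{b_\tau\rho}{\lambda},\ \rho\sqrt{\frac{1+2\tau}{\lambda^2+\rho^2}}\right\}.\tag{15}$$

b. *If $\tau>0$, $D=\mathcal H$, and $\lambda/\rho>2\tau/\sqrt{1+4\tau}$, then they hold for the step size $(1+2\tau)\lambda/(2\tau)$, with $\bar\kappa=2\tau\rho/(\lambda\sqrt{1+4\tau})$.*

**Proof.** By (7) and (8), the two entries of (15) are the two expressions in (10). Because $b_\tau^2+(b_\tau-1)^2=1+2\tau$, the first entry is strictly smaller exactly when $\rho<\lambda_-$. The hypothesis of (a) says that the minimum in (15) is less than one, and it is therefore equivalent to $\lambda>\lambda_*$. Because $\lambda<1/(2\sigma)$, (9) gives $\lambda\in I$; for $\tau=0$, this is immediate.

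The hypothesis of (b) is $2\sigma\rho<\Delta$, and the step size in (b) is $1/(2\sigma)$, which lies in $I$ by (9). □

**Remark 1** (Comparison with Earlier Results)**.** The squared rate in [13, theorem 2] is $1+2\tau-\lambda^2/(\lambda+\rho)^2$, which is always larger than the square of (15).

Applied to the unrelaxed algorithm, Alcantara [1, proposition 3.4(b)] covers the step sizes $2(\nu+\sigma\rho^2)<\lambda<1/(2\sigma)$. His proof contains the first expression in (10). It also contains the bound (13) for this range, which is used there to control the length of the steps. When $\rho\ge\lambda_-$ and $2\sigma\lambda<1$, our factor is therefore his. For $\rho<\lambda_-$, the identities
$$(\lambda-\lambda_-)^2-\big[\rho^2+\lambda^2-2\lambda(\nu+\sigma\rho^2)\big]=(1-2\sigma\lambda)(\lambda_-^2-\rho^2),$$
$$2(\nu+\sigma\rho^2)-\lambda_*=(\lambda_--\rho)(1-2\sigma\lambda_*)$$
show that both our factor and our lower bound on the step size are strictly smaller. For $\sigma=0$, Theorem 2 replaces the classical condition $\lambda>2\nu$ by $\lambda>\nu+\min\{\nu,\rho\}$.

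**Remark 2.** The neighborhood $V$ cannot always be a ball centered at $\bar x$, although [13, theorem 2] is phrased with such a ball (its proof uses two radii). Take $J_{\lambda F}(s,t)=(s+\varepsilon t,0)$ on $\mathbb R^2$ with $\varepsilon>0$. Then $\lambda F$ is maximal submonotone with violation $\varepsilon+\varepsilon^2$, and (1) holds for every $\rho>0$. However, the resolvent has norm greater than one.

### 4.1. Regular Zero Sets

Theorem 2 places no restriction on the shape of $S$. If $S$ is convex or smooth, then (4) can be used more effectively.

**Theorem 3** (Convex and Smooth Zero Sets)**.** *Let $\sigma>0$, let Assumption 1 hold with $\Lambda=\{\lambda\}$, and suppose that $\lambda\Delta>\rho(1+|1-2\sigma\lambda|)$. Assume one of the following.*

a. *The intersection of $S$ with some ball around $\bar x$ is convex, and $2\sigma\lambda\ge1$.*

b. *The set $S$ is a $C^1$ submanifold near $\bar x$.*

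*Then the local conclusions of Theorem 2 hold with $\kappa(\lambda)$ and $\bar\kappa$ replaced by any $\kappa'\in(\kappa_0,1)$, where*
$$\kappa_0:=\frac{\rho}{\lambda\Delta-\rho|1-2\sigma\lambda|}.$$

**Proof.** In the proof of Theorem 2, the inclusion $\Lambda\subset I$ was needed only for (14). It therefore suffices to prove $d(u)\le\kappa'd(x)$ for small $\delta$, with $x,u,w$ as in that proof. By (13), we may assume $d(x)>0$.

Put $t:=1/(2\sigma\lambda)$ and $m:=u+w/(2\sigma)=tx+(1-t)u$. By (13), $\|m-\bar x\|=O(\delta)$. For small $\delta$, the distance $d(m)$ is thus an infimum over points of $S\cap U$, and (4) and (12) give
$$d(m)\ge\frac{\Delta}{2\sigma}\|w\|\ge\frac{\Delta}{2\sigma\rho}\,d(u).\tag{16}$$

Fix $\varepsilon\in(0,1)$. Choose $p,p'\in S$ with $\|x-p\|\le(1+\varepsilon)d(x)$ and $\|u-p'\|\le d(u)+\varepsilon d(x)$. By (13), both points are within $O(\delta)$ of $\bar x$, and $\|p-p'\|\le(4+2\beta)d(x)$. We claim that for small $\delta$,
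$$d\big(tp+(1-t)p'\big)\le\varepsilon\,d(x).$$
In case (a), the left side vanishes. In case (b), parametrize $S$ near $\bar x$ as a graph over its tangent space by a $C^1$ map $g$. Then $p=g(s)$ and $p'=g(s')$ with $\|s-s'\|\le\|p-p'\|$. Continuity of the derivative gives
$$g\big(ts+(1-t)s'\big)-tp-(1-t)p'=o(\|s-s'\|)\quad\text{as }p,p'\to\bar x,$$
which proves the claim.

The triangle inequality now yields
$$d(m)\le t\,d(x)+|1-t|\,d(u)+(1+t+|1-t|)\,\varepsilon\,d(x).$$
Combining this with (16) and multiplying by $2\sigma\lambda\rho$, we obtain
$$\big(\lambda\Delta-\rho|1-2\sigma\lambda|\big)d(u)\le\big(\rho+O(\varepsilon)\big)d(x).$$
A sufficiently small $\varepsilon$ completes the proof. □

For $2\sigma\lambda\ge1$, the inequality assumed in Theorem 3 reduces to $2\sigma\rho<\Delta$. For these zero sets, every constant step size in $(\lambda_*,\lambda_+)$ therefore gives local linear convergence whenever $I\ne\emptyset$.

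### 4.2. Optimality

In this section, $\sigma>0$. Let $\mathcal F(\mathcal H)$ denote the class of mappings that satisfy Assumption 1 with the given constants $\sigma,\nu,\rho$, with $\bar x=0$, and with $D=U=W=\mathcal N=\mathcal H$. For admissible step sizes, their resolvents are single valued and everywhere defined. The class grows with $\rho$.

We begin with two linear examples. Both are maximal by (5), because (2) makes $\mathrm{Id}+\lambda F$ injective and hence surjective. The first adapts the rotation commonly used in the monotone case.

**Example 1** (Rotation)**.** Let $\lambda_-\le\rho\le\lambda_+$, so that $\nu+\sigma\rho^2\le\rho$. Choose $f\in\mathbb C$ with $|f|=1/\rho$ and $\operatorname{Re}f=-\sigma-\nu/\rho^2$. Define $F(u):=fu$ on $\mathbb C=\mathbb R^2$. Then $q(u,Fu)=0$ and $|u|=\rho|Fu|$, so $F\in\mathcal F(\mathbb R^2)$. The resolvent is multiplication by $(1+\lambda f)^{-1}$, whose modulus is the first expression in (10).

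**Example 2** (Shear)**.** Let $f:=\pm\Delta/\rho-2\sigma$, where we require $\rho\le\lambda_+$ for the plus sign and $\rho\le\lambda_-$ for the minus sign. Then $|f|\le1/\rho$, and we may define
$$F(s,t):=\big(t\sqrt{\rho^{-2}-f^2},\ ft\big).$$
The zero set is the horizontal axis. For $u=(s,t)$, we have $d(u)=|t|=\rho\|Fu\|$ and $\|2\sigma u+Fu\|\ge|2\sigma+f||t|=\Delta\|Fu\|$. By (4), $F\in\mathcal F(\mathbb R^2)$.

The resolvent multiplies $t$ by $(1+\lambda f)^{-1}$. Thus, the factor $\kappa_0$ of Theorem 3 is attained with the plus sign if $2\sigma\lambda\ge1$, and with the minus sign if $2\sigma\lambda\le1$ and $\rho\le\lambda_-$.

When $\rho<\lambda_-$ and $\lambda_*<\lambda<1/(2\sigma)$, we have
$$\rho/\kappa_0-\rho/\kappa(\lambda)=(1-2\sigma\lambda)(\lambda_--\rho)>0.$$
By Theorem 3, extremal mappings in this range cannot have smooth zero sets. Our first such mapping has a zero set that resembles a strip at a sequence of scales tending to zero.

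**Proposition 3** (An Extremal Mapping in the Plane)**.** *Let $\rho<\lambda_-$ and $\rho+\lambda_-\le\lambda<\lambda_+$, and put $\kappa:=\rho/(\lambda-\lambda_-)\le1$. There are $F\in\mathcal F(\mathbb R^2)$ and points $y_k\to0$ such that*
$$d(J_{\lambda F}y_k)=\kappa\,d(y_k)>0.$$
*If $\kappa=1$, then every $y_k$ has period two under $J_{\lambda F}$.*

**Proof.** Put $a:=\lambda_-/(\lambda-\lambda_-)>\kappa$ and $b:=\lambda_+/(\lambda_+-\lambda)>1$. For $x=u+\lambda w$, we have
$$q(u,w)=\sigma\langle u+\lambda_-w,\ u+\lambda_+w\rangle=\frac{\sigma\,\langle u+ax,\ bx-u\rangle}{(1+a)(b-1)}.\tag{17}$$

*Construction.* For $k\in\mathbb Z$, let $r_k:=2^{-k}$ and $h_k:=(a-\kappa)r_k/2$. Let $h:\mathbb R\to\mathbb R$ be the continuous function that vanishes on $(-\infty,0]$, equals $h_k$ on $[3r_k,5r_k]$, and is affine between consecutive intervals. Its slopes are $0$ and $(a-\kappa)/2$. With the vertical rays $L_k:=\{4r_k\}\times[h_k+r_k,\infty)$, define
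$$\phi(s,t):=\sum_{k\in\mathbb Z}\big(r_k-\operatorname{dist}((s,t),L_k)\big)_+.$$
The $k$th term is supported in $[3r_k,5r_k]\times[h_k,\infty)$, and these sets are disjoint. Hence, $\phi$ is $1$-Lipschitz and nondecreasing in $t$. Set
$$j(s,t):=\min\{t,h(s)\}-a\phi(s,t)\qquad(t\ge0),$$
and extend $j$ to be odd in $t$. For $\varepsilon\in(0,1]$ to be chosen, let
$$J(s,t):=\big(s,\ j(\varepsilon s,t)\big),\qquad F:=(J^{-1}-\mathrm{Id})/\lambda.$$
Then $J=J_{\lambda F}$, and the zero set of $F$ is $S=\{(s,t):|t|\le h(\varepsilon s)\}$.

*Semimonotonicity.* The function $j$ is Lipschitz. Almost everywhere, either $\nabla j=(0,1)$, or else $\|\nabla j\|\le a$ and $\partial_tj\le0$. Consider two points with difference $(\xi,\eta)$, ordered so that $\eta\ge0$, and let $(\xi,\zeta)$ be the difference of their images under $J$. Integration along segments gives
$$-a\omega\le\zeta\le\max\{\eta,\ a\varepsilon|\xi|\},\qquad\omega:=\sqrt{\varepsilon^2\xi^2+\eta^2},$$
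first for almost every base point and then, by continuity, for all of them. By (17), we must show that
$$(1+a)(b-1)\xi^2+(\zeta+a\eta)(b\eta-\zeta)\ge0.\tag{18}$$
The second term is concave in $\zeta$, so it suffices to bound it at the possible endpoints:

- At $\zeta=-a\omega$, it equals $-a(\omega-\eta)(b\eta+a\omega)\ge-a(a+b)\varepsilon^2\xi^2$.
- At $\zeta=\eta$, it is nonnegative.
- At $\zeta=a\varepsilon|\xi|\ge\eta$, it is at least $-(1+a)a^2\varepsilon^2\xi^2$.

Because $b>1$, inequality (18) holds for all sufficiently small $\varepsilon$. Fix such an $\varepsilon$. By (5), $F$ is maximal semimonotone.

*Subregularity.* Because $\rho/\lambda=\kappa/(1+a)$, we must show that $d(Jx)\le\kappa\|x-Jx\|/(1+a)$ for every $x=(s,t)$. By symmetry, assume $t\ge0$, and write $\phi=\phi(\varepsilon s,t)$. If $\phi=0$, then $Jx\in S$. Otherwise, for some $k$, we have $h(\varepsilon s)=h_k$ and $0<\phi\le\min\{r_k,t-h_k\}$. The required inequality follows from
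$$\|x-Jx\|=t-h_k+a\phi\ge(1+a)\phi,\qquad d(Jx)\le(a\phi-2h_k)_+\le\kappa\phi.$$

*Extremal points.* Let $y_k:=(4r_k/\varepsilon,\ h_k+r_k)$, so that $Jy_k=(4r_k/\varepsilon,\ -h_k-\kappa r_k)$. Within horizontal distance $r_k$ of these points, $S$ coincides with the strip $|t|\le h_k$. Hence, $d(y_k)=r_k$ and $d(Jy_k)=\kappa r_k$. If $\kappa=1$, the oddness of $j$ gives $J^2y_k=y_k$. □

Proposition 3 leaves open whether the factor can be attained at every step of a convergent sequence. To show that it can, we impose subregularity through a convex constraint on the graph and apply Proposition 2.

**Proposition 4** (An Extremal Sequence)**.** *Let $\rho<\lambda_-$ and $\rho+\lambda_-<\lambda<\lambda_+$, and put $\kappa:=\rho/(\lambda-\lambda_-)$. There are a mapping $F\in\mathcal F(\ell^2)$ with convex zero set and a proximal sequence $x^n\to0$ with step size $\lambda$ such that*
$$d(x^n)=\kappa^nd(x^0)>0\qquad\forall n\ge0.$$
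*For each $N$, the same equalities for $n\le N$ can be achieved in $\mathcal F(\mathbb R^{N+1})$.*

**Proof.** Let $(e_k)_{k\ge0}$ be the standard basis of $\ell^2$, let $Q$ be the shift $e_k\mapsto e_{k+1}$, and put $\theta:=\rho/\lambda_-<1$. Define
$$w_n:=\kappa^n\sum_{k\ge0}(-\theta)^ke_{n+k},\qquad p_n:=\lambda_-\sum_{k\ge n}\kappa^ke_k,\qquad x^n:=p_n+(\lambda-\lambda_-)w_n.$$
Then $(\lambda-\lambda_-)w_{n+1}=\rho Qw_n$ and $\lambda_-w_n+\rho Qw_n=\lambda_-\kappa^ne_n=p_n-p_{n+1}$. Therefore,
$$x^{n+1}=p_{n+1}+\rho Qw_n=p_n-\lambda_-w_n=x^n-\lambda w_n.\tag{19}$$

Let $S$ be the closed convex hull of the points $p_n$; it contains their limit $0$. For $m\le n$, we have $\langle w_n,p_m-p_n\rangle=0$. For $m>n$,
$$\langle w_n,p_m-p_n\rangle=-\lambda_-\kappa^{2n}\sum_{k=0}^{m-n-1}(-\theta\kappa)^k<0.$$
Thus, $w_n$ belongs to the normal cone $N_S(p_n)$, and
$$\operatorname{dist}(x^n,S)=(\lambda-\lambda_-)\|w_n\|=\kappa^n\operatorname{dist}(x^0,S)>0.$$

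Now consider
$$\Gamma:=(S\times\{0\})\cup\{(x^{n+1},w_n):n\ge0\},\qquad C:=\{(u,w):u-\rho Qw\in S\}.$$
By (19), $\Gamma\subset C$, and every point of $\Gamma$ has the form $(p-\lambda_-w,w)$ with $w\in N_S(p)$. The identity
$$q(p-\lambda_-w,w)=\sigma\|p\|^2+\Delta\langle p,w\rangle,$$
applied to differences, and the monotonicity of $N_S$ show that $\Gamma$ is semimonotone.

The set $C$ is closed and convex. To verify (6), take $z=(u,w)\in C$ and $x\in\ell^2$. Because $\rho<\lambda$ and $\|Q\|\le1$, we may define
$$v:=(\lambda\,\mathrm{Id}+\rho Q)^{-1}(x-u-\lambda w),\qquad z'=(u',w'):=z+(\rho Qv,v).$$
Then $z'\in C$ and $u'+\lambda w'=x$. Writing $\rho\|Qv\|=t\|v\|$ with $0\le t\le\lambda_-$, we obtain
$$q(z'-z)\ge(\sigma t^2-t+\nu)\|v\|^2\ge0.$$

Proposition 2 now gives a maximal semimonotone $F$ with $\Gamma\subset\operatorname{gph}F\subset C$. These inclusions imply that $F^{-1}(0)=S$ and that $\operatorname{dist}(u,S)\le\rho\|w\|$ on the whole graph. Hence, $F\in\mathcal F(\ell^2)$, and $(x^n)$ is a proximal sequence by (19).

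For the last assertion, let $E:=\operatorname{span}\{w_0,\dots,w_N\}$. By (19), the points $p_n-p_0$ and $x^n-p_0$ lie in $E$ for $n\le N$. Repeat the argument in $E$ with these translated points, taking $S=\operatorname{conv}\{p_n-p_0:n\le N\}$ and keeping the pairs with $n<N$. Replace $Q$ by $P_EQ|_E$, where $P_E$ is the orthogonal projector. This operator has norm at most one and agrees with $Q$ on $w_0,\dots,w_{N-1}$, which is all that the extension argument requires. □

**Theorem 4** (Optimality)**.** *Let $\sigma,\rho>0$ and $\nu\ge0$, with $4\sigma\nu<1$.*

a. *If $4\sigma(\nu+\sigma\rho^2)\ge1$, then there is an $F\in\mathcal F(\mathbb R^2)$ whose zero set is a line and for which $d(x^n)$ is constant along every proximal sequence, whatever the step sizes.*

b. *If $4\sigma(\nu+\sigma\rho^2)<1$ and $\lambda_-<\lambda\le\lambda_*$, then some $F\in\mathcal F(\mathbb R^2)$ has nonconvergent proximal sequences with step size $\lambda$ that start arbitrarily close to zero.*

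c. *If $\lambda_*<\lambda\le1/(2\sigma)$, then some $F\in\mathcal F(\mathbb R^2)$ satisfies $d(J_{\lambda F}x)=\kappa(\lambda)d(x)>0$ at points $x$ arbitrarily close to zero.*

d. *For $\lambda$ as in (c), some $F\in\mathcal F(\mathcal H)$ has a proximal sequence $x^n\to0$ with step size $\lambda$ and $d(x^n)=\kappa(\lambda)^nd(x^0)>0$ for all $n$. Here, $\mathcal H=\mathbb R^2$ if $\rho\ge\lambda_-$, and $\mathcal H=\ell^2$ otherwise.*

**Proof.** For (a), use Example 2 with the plus sign and with $\rho$ replaced by $\Delta/(2\sigma)\le\rho$. Then $f=0$, so no proximal step changes the second coordinate.

In the remaining parts, $\rho<\Delta/(2\sigma)<\lambda_+$. If $\rho\ge\lambda_-$, Example 1 proves (c) and (d). It also proves (b), because for $\lambda\le\lambda_*$ the multiplier $(1+\lambda f)^{-1}$ differs from one and has modulus at least one.

If $\rho<\lambda_-$, then (c) and (d) follow from Propositions 3 and 4. For (b), apply Proposition 3 with $\rho$ replaced by $\lambda-\lambda_-\le\rho$. This yields cycles of period two arbitrarily close to zero. □

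**Remark 3** (The Submonotone Case)**.** By (8), the step size $\lambda$ in Corollary 1(a) always lies in $(\lambda_-,1/(2\sigma))$. Theorem 4 therefore shows, for every $\tau>0$, that the condition in Corollary 1(a) is necessary for a convergence guarantee and that the factor (15) is optimal. If the inequality in Corollary 1(b) fails, then no choice of step sizes gives such a guarantee. Relaxation does not help either, because it also preserves the second coordinate in the proof of Theorem 4(a).

For example, when $\tau=6$, the theorem of Luke and Tam does not apply, and the unrelaxed condition in [1] is $\lambda/\rho>\sqrt{12}$. The exact condition is $\lambda/\rho>3$. For smooth zero sets, it is $\lambda/\rho>14/5$, by Theorem 3 and Example 2.

## 5. Concluding Remarks

For metrically subregular mappings $F$ with $\lambda F$ locally maximal submonotone, Corollary 1 and Theorem 4 determine both the convergence region and the dimension-free rate of the proximal point algorithm with step size $\lambda$. The obstruction to convergence changes at $\tau=2$. Below this value, it is a rotation about an isolated zero. Above it, the iterates can jump back and forth across a thin set of zeros.

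Two questions remain open. First, when $\rho<\lambda_-$, our extremal sequence lies in $\ell^2$, and its finite-dimensional versions attain the factor for only finitely many steps. The asymptotic rate in a fixed dimension may therefore be smaller, although the threshold and the one-step factor are already sharp in the plane. Second, for $\lambda>1/(2\sigma)$, a range that does not arise in the setting of [13], we have identified the optimal rate only for convex or smooth zero sets. For arbitrary zero sets, we do not claim that (10) in this range, or the endpoint $\lambda_+-\rho$, is optimal.
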